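# Competing with Tridiagonal Preconditioners in Every Ordering in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Tridiagonal preconditioning is nearly as cheap as diagonal preconditioning, but it only captures correlations between parameters that are stored next to each other. We show that the ordering need not be known. For unconstrained online convex optimization in $n$ dimensions with bounded gradients, we give a randomized method that uses $n\cdot\mathrm{polylog}(nT)$ memory and time per round. With high probability, its regret against any $u$ is at most a polylogarithmic factor times the tuned regret bound of the best tridiagonal preconditioner in the best of the $n!$ orderings, plus a term $\tilde O(G_\infty\|u\|_1)$ and an arbitrarily small constant. This holds against an adaptive adversary. The same run competes with all tree-structured and all scaled diagonally dominant preconditioners, including dense ones.

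For band size $b$ in an unknown ordering, a second method uses $\tilde O(nb)$ memory and $(nT)^{O(b)}$ time. For polynomially bounded parameters, and up to a lower-order term, it loses a factor $O(\sqrt{b\log n})$, which is optimal for $b+1\le\sqrt n$. A reduction from detecting sparse linear dependencies gives evidence that wider bands are computationally harder.

## 1 Introduction

Adaptive gradient methods multiply the gradient by a preconditioner built from earlier gradients. Full-matrix Adagrad [2] and the online Newton method [3] use every correlation between parameters, at a cost of $n^2$ memory. Their diagonal versions take linear time and memory, and use no correlations.

The Sparsified Online Newton method (SONew) of Devvrit, Duvvuri, Anil, Gupta, Hsieh and Dhillon [1] lies in between. It maintains a tridiagonal or banded preconditioner in linear time and performs well in experiments. Its proved regret, $O(\sqrt n\,G_\infty D_2\sqrt T)$, is the same as that of gradient descent. Its sparsity graph is also fixed in advance: the authors judge learning the graph too slow for training, and list the ordering of the parameters as an open issue. A tridiagonal matrix sees only $n-1$ of the $\binom n2$ pairs, and the useful pairs are known only in hindsight. It therefore seems that one must track all pairs, which restores the quadratic cost.

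In this paper we present CoverBet, a method that avoids this cost. We derive it in two steps. First, we reduce competing with all orderings to profiting from any drift of the gradients along a direction with two nonzero entries. Second, we replace the $\binom n2$ pairs by overlapping groups of coordinates with similar gradient histories. The groups are maintained from a small Gaussian sketch, and each coordinate bets against the mean of its group.

The benchmark is the usual tuned regret bound of gradient descent with a fixed preconditioner. For unconstrained problems with known horizon and gradient bound, we prove the following.

- **Tridiagonal preconditioners (Theorem 3.2).** In nearly linear time and memory, CoverBet matches the benchmark for every matrix of factor width two, up to polylogarithmic factors and a lower-order term. This class includes all orderings and all trees, and has the full dimension $n(n+1)/2$.
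- **Banded preconditioners (Theorem 3.5).** For band size $b$, memory $\tilde O(nb)$ suffices to compete with all orderings within a factor $\tilde O(\sqrt b)$. Up to logarithms, this is the memory SONew uses for one ordering. This method is slow.
- **Limits (Theorem 3.6).** A factor $\Omega(\sqrt{b\log n})$ is necessary when $b+1\le \sqrt n$. A fast method for $b\ge2$ would give a fast test for planted sparse linear dependencies.

## 2 Background

For positive semidefinite $A$ we write $\|x\|_A=\sqrt{x^\top Ax}$. A vector is $s$-sparse if it has at most $s$ nonzero entries. A dyadic interval is a set of rounds $(a2^j,(a+1)2^j]\subseteq[T]$. Every interval of rounds is a disjoint union of at most $2(1+\log_2T)$ dyadic intervals. We assume $n,T\ge2$. Memory is counted in real numbers, and time in arithmetic operations, elementary functions and Gaussian samples.

In round $t$ the learner plays $w_t\in\mathbb R^n$. The adversary then chooses a convex loss $f_t$ and a subgradient $g_t\in\partial f_t(w_t)$ with $\|g_t\|_\infty\le G_\infty$. It may look at $w_t$ and at every random number drawn so far. Define

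$$S_t=\sum_{j\le t}g_j,\qquad V_t=\sum_{j\le t}g_jg_j^\top,\qquad P_T=-\sum_{t\le T} g_t^\top w_t .$$

We call $P_T$ the *profit*. By convexity, the regret satisfies

$$R_T(u)=\sum_{t\le T}\big(f_t(w_t)-f_t(u)\big)\le -P_T-S_T^\top u. \tag{1}$$

All our upper bounds hold for the right-hand side of (1).

For fixed $X\succ0$, the update $w_{t+1}=w_t-\eta Xg_t$ from $w_1=0$ has regret at most $\frac1{2\eta}\|u\|_{X^{-1}}^2+\frac\eta2\sum_tg_t^\top Xg_t$. This is the fixed-preconditioner case of the bound from which SONew is derived. Tuning $\eta$ in hindsight gives our benchmark

$$B(u,X)=\|u\|_{X^{-1}}\Big(\sum_{t\le T}g_t^\top Xg_t\Big)^{1/2}.$$

### 2.1 Factor width

Let $\mathcal F_s$ be the set of positive definite matrices $\sum_e v_ev_e^\top$ in which every $v_e$ is $s$-sparse. These are the matrices of *factor width* at most $s$ [4].

If $X\succ0$ has band size $b$ in some ordering, its Cholesky factorization in that ordering shows that $X\in\mathcal F_{b+1}$. The same holds if its graph has treewidth at most $b$. Thus $\mathcal F_2$ contains the tridiagonal preconditioners of every ordering, and all tree-structured ones. It consists exactly of the positive definite matrices that become diagonally dominant after a diagonal scaling [4]. These include regularized graph Laplacians and symmetric nonsingular M-matrices.

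The ordering can change the benchmark by a factor of order $\sqrt T$. Suppose the gradients are supported on $\{i,j\}$, with $|g_{t,i}|\ge\frac12$ and $|g_{t,i}-g_{t,j}|\le T^{-1/2}$, and let $u=e_i-e_j$. If $X_{ij}=0$, then $\|u\|^2_{X^{-1}}\ge1/X_{ii}$ gives $B(u,X)\ge\sqrt T/2$. For $X=uu^\top+\eta I$ with $\eta\to0$, the benchmark tends to $\|u\|_{V_T}\le1$.

## 3 CoverBet: An Ordering-Free Online Method

In algorithms and proofs we take $G_\infty=1$. The general case follows by dividing the gradients and the parameter $\epsilon$ by $G_\infty$. We write $H_t=I+V_t$.

### 3.1 Regret minimization via sparse directions

**Lemma 3.1.** *Let $X\in\mathcal F_s$. Every $u$ is a sum of $s$-sparse vectors $u_e$ with*

$$\sum_e\|u_e\|_{V_T}\le B(u,X),\qquad \sum_e\|u_e\|_1\le\|u\|_{X^{-1}}\sqrt{s\operatorname{Tr}X}.$$

*For $s=2$, the second bound can be replaced by $\sum_e\|u_e\|_1=\|u\|_1$.*

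By (1) and the lemma, it suffices to design a learner with two properties. It never loses more than $\epsilon$. It also makes a very large profit whenever some 2-sparse $v$ has drift $|S_T^\top v|$ much larger than $\|v\|_{H_T}$. A separate two-dimensional learner for each pair would achieve this at quadratic cost.

### 3.2 Sparsifying the set of pairs

Fix $\delta\in(0,\frac12)$. Let $\Lambda=\ln(nT/\delta)$, $h=\lceil\log_22n\rceil$, and $k=\lceil c_0\Lambda\rceil$ for a large absolute constant $c_0$.

**Maintaining the sketch.** Let $Z_0\in\mathbb R^{n\times k}$ have independent standard Gaussian entries. *After* receiving $g_t$, draw $\xi_t\sim N(0,I_k)$ and set

$$Z_t=Z_{t-1}+g_t\xi_t^\top. \tag{2}$$

The quantity $q_t(v)=\|Z_t^\top v\|_2^2/k$ estimates $\|v\|_{H_t}^2$. We also store the diagonal of $H_t$ exactly.

**Maintaining the cells.** We run one *instance* for each dyadic interval $(t_0,t_1]$ and each power of two $r\in[(T+1)^{-1/2},\,8\sqrt{k(T+1)}]$. At any time $O(\Lambda^2)$ instances are live. An instance works with the $2n$ points

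$$Q=\{\pm e_i/\alpha_i: i\in[n]\},\qquad \alpha_i=\sqrt{(H_{t_0})_{ii}}.$$

In round $t$, the *position* of $p\in Q$ is $z(p)=Z_{t-1}^\top p\in\mathbb R^k$. The instance keeps a family of possibly overlapping subsets of $Q$, called *cells*. It starts with the single cell $Q$. Algorithm 2 keeps each cell narrow, while ensuring that points which stay within distance $r$ share some cell.

**Computing $w_t$.** Each triple $(C,p,\sigma)$, with $C$ a cell, $p\in C$ and $\sigma=\pm1$, has a *bettor*. The bettor stores a capital $K$ and its running maximum $K^*$, both equal to 1 when $C$ is created. It stops when $p$ leaves $C$ or the instance ends. Let $m_0$ be $12nT$ times the maximum number of live instances, and put

$$\epsilon_0=\epsilon/(2m_0),\qquad \rho=24h^{5/2}r.$$

> **Algorithm 1: CoverBet.** For $t=1,\dots,T$:
>
> 1. Start the instances whose interval begins with round $t$.
> 2. In each live instance, call Refine on every cell.
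> 3. For each bettor $(C,p,\sigma)$, set $x=\sigma(p-\bar p_C)/(2\rho)$, where $\bar p_C$ is the mean of the current points of $C$. If $\|x\|_1>\frac12$, set $x=0$.
> 4. Play $w_t=\epsilon_0\sum_{\text{bettors}}(K/\sqrt{K^*})\,x$ and receive $g_t$.
> 5. For each bettor, set $K\leftarrow K(1-g_t^\top x)$ and $K^*\leftarrow\max(K^*,K)$.
> 6. Update the sketch and the diagonal of $H_t$. Discard the instances that have ended.

> **Algorithm 2: Refine$(C)$.**
>
> 1. For each $c\in[k]$, compute a median $m_c$ of the numbers $z(p)_c$, $p\in C$.
> 2. For each $c\in[k]$ and each sign, in turn:
>    - Put $y(p)=\pm(z(p)_c-m_c)$ and $N_l=|\{p\in C:y(p)>lr\}|$.
>    - Find the least integer $l\ge0$ with $N_l\le(1+1/h)N_{l+1}$.
>    - Create the child cell $\{p\in C:y(p)>lr\}$.
>    - Delete from $C$ the points with $y(p)>(l+1)r$.
> 3. Discard empty cells and call Refine on each new child.

### 3.3 Regret bound analysis of CoverBet

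**Theorem 3.2.** *Given $T$, $G_\infty$, $\epsilon>0$ and $\delta\in(0,\frac12)$, Algorithm 1 uses $O(n\Lambda^2)$ memory and $O(n\Lambda^4)$ time per round. On every run, $R_T(0)\le\epsilon$. Against any adversary of Section 2, with probability at least $1-\delta$, simultaneously for all $u\in\mathbb R^n$ and all $X\in\mathcal F_2$,*

$$R_T(u)\le\epsilon+O\!\Big(\Lambda^7+\Lambda^6\ln\big(1+G_\infty\|u\|_1/\epsilon\big)\Big)\cdot\Big(B(u,X)+G_\infty\|u\|_1\Big).$$

The proof is in Appendix A.3. Two points with similar histories always share a cell, and they change cell at most $h$ times. If their difference drifts, one of them drifts relative to the mean of a shared cell, and its bettor's capital grows exponentially. Restarting on dyadic intervals extends this from differences of points to all 2-sparse directions.

Below, $\tilde O$ hides polynomials in the logarithms that appear in the theorem.

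**Corollary 3.3 (Full-matrix regret).** *On the event of Theorem 3.2, suppose that $H\succeq V_T$ is positive definite and that $X\preceq H^{-1}\preceq\kappa X$ for some $X\in\mathcal F_2$. Then*

$$R_T(u)\le\epsilon+\tilde O\big(\sqrt{\kappa n\,u^\top Hu}+G_\infty\|u\|_1\big).$$

Indeed, $\|u\|^2_{X^{-1}}\le\kappa\, u^\top Hu$ and $\operatorname{Tr}(XV_T)\le n$. The full-matrix methods of [5, 6] attain a leading term $\tilde O(\sqrt{n\,u^\top V_Tu})$ with quadratic memory. CoverBet recovers this term when the inverse second-moment matrix is within a constant factor of $\mathcal F_2$, without being told the graph.

**Corollary 3.4 (Changing orderings).** *With an extra factor $O(\log T)$ in time and memory, the following holds with probability $1-\delta$. For every partition of $[T]$ into intervals $I_j$, all $u_j\in\mathbb R^n$ and all $X_j\in\mathcal F_2$,*

$$\sum_j\sum_{t\in I_j}\big(f_t(w_t)-f_t(u_j)\big)\le\epsilon+\sum_j\tilde O\big(B_{I_j}(u_j,X_j)+G_\infty\|u_j\|_1\big),$$

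*where $B_I$ is the benchmark computed from the rounds in $I$.*

### 3.4 Banded preconditioners

For band size $b$ there are $\binom n{b+1}$ possible supports. We store nothing for any of them. Instead, every bet is recomputed in each round from $S_t$ and a wider sketch (Algorithm 3, Appendix A.4).

**Theorem 3.5.** *Let $1\le b<n$ and $D>0$, and put*

$$L=(b+1)\ln(nT)+\ln(1/\delta)+\ln(1+G_\infty D/\epsilon).$$

*Algorithm 3 uses $O(nL)$ memory and $(nT)^{O(b)}L$ time per round. On every run, $R_T(0)\le\epsilon$. Against any adversary of Section 2, with probability at least $1-\delta$, for all $\|u\|_1\le D$ and all $X\in\mathcal F_{b+1}$,*

$$R_T(u)\le\epsilon+O(\sqrt L)\,B(u,X)+O(L)\,G_\infty\|u\|_{X^{-1}}\sqrt{(b+1)\operatorname{Tr}X}.$$

*For $b=1$, the last term can be replaced by $O(L)\,G_\infty\|u\|_1$.*

For fixed $u$ and $X$, the last term grows only logarithmically with $T$.

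### 3.5 Limits for wider bands

Consider linear losses with $\|g_t\|_\infty\le1$, and let $\lambda,\lambda'\ge1$. Call a method an *$(s,\lambda,\lambda')$-learner* for horizon $T$ if it always has $R_T(0)\le1$ and, for every gradient sequence, with probability at least $0.99$,

$$R_T(u)\le1+\lambda\|u\|_{V_T}+\lambda'\quad\text{for all $s$-sparse $u$ with }\|u\|_2=1. \tag{3}$$

Any guarantee of the form in Theorem 3.5 for band size $b=s-1$ in all orderings implies (3): take $X=uu^\top+\eta I$ and let $\eta\to0$. That theorem itself gives $\lambda=O(\sqrt{s\ln nT})$ and $\lambda'=O(s^{3/2}\ln nT)$.

**Theorem 3.6.** *Suppose an $(s,\lambda,\lambda')$-learner for horizon $T$ is given.*

*(a) If $n$ is sufficiently large, $s\le\sqrt n$, $T\ge n^3$ and $\lambda'\le\sqrt T$, then $\lambda\ge\frac14\sqrt{s\ln n}$.*

*(b) Let $m=\lceil(500\lambda)^2\rceil$, and let $T\ge c_1\lambda^2\lambda'^2\ln(2n\lambda)$ for a large absolute constant $c_1$. There is a test that uses $m$ samples, one run of the learner and $O(nT)$ further expected time, and distinguishes*

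$$N(0,I_n)\quad\text{from}\quad N\big(0,\,I_n-(1-\theta)vv^\top\big)$$

*with error at most $0.2$, for every $s$-sparse unit vector $v$ and every $0\le\theta\le1/m$.*

By (a), the leading factor in Theorem 3.5 is optimal up to a constant when $b+1\le\sqrt n$ and the other parameters are polynomial in $n$.

Part (b) is a reduction, so it gives only conditional evidence of hardness. Extending Theorem 3.2 to $b=2$ would detect a three-term linear dependency among $n$ Gaussian variables in $n\cdot\mathrm{polylog}\,n$ time. We know of no such algorithm. For large $b$, a polynomial-time method with $\lambda=b^{1-c}$ would detect a near-critical negative spike from $O(b^{2-2c})$ samples. Kelner, Koehler, Meka and Rohatgi [23] give low-degree evidence that efficient detection of such spikes needs about $b^2$ samples.

## 4 Related Work

Xie et al. [9] analyze adaptive regularization over preconditioners from a matrix subalgebra, and point out that tridiagonal matrices fall outside their framework. Sketched second-order methods [10, 11, 12] reduce memory by exploiting a nearly low-rank gradient covariance. Our bounds need no such assumption. Cutkosky and Sarlós [8] obtain a full-matrix bound in linear time, but only when the drift along the comparator already exceeds the regret bound of a diagonal method.

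The closest baseline combines the full-matrix learners of Cutkosky and Orabona [5] or Mhammedi and Koolen [6] with Cutkosky's observation [7] that such learners can be added. Running one on every support and applying Lemma 3.1 gives bounds of our type. It needs $\Theta(n^2)$ time and memory for $b=1$, and at least $\binom n{b+1}$ memory in general. Our contribution is to remove these costs. To our knowledge, no earlier method competes with all orderings in subquadratic memory.

Offline, Jambulapati et al. [13] recover an unknown Laplacian preconditioner for a fixed matrix in $\tilde O(n^2)$ time. Jambulapati, Li and Tian [14] give a faster approximation of a Laplacian from matrix-vector products. Both query the same matrix repeatedly, whereas we see each adversarial gradient once.

Several of our tools are borrowed:

- The betting view of regret is from [15], and protecting the running maximum of a capital process is from [16].
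- Refine adapts region growing [17] and Indyk's coordinate separators for $\ell_\infty$ [18]. Covers maintained under growing distances appear in [19].
- Random projection of adaptively chosen sequences is studied in [20].
- Dyadic restarts are standard [21], and the potential in Algorithm 3 is a sketched form of the one in Squint [22].
- The link between sparse regression and negative spikes is from [23].

## 5 Conclusions and Future Work

Up to polylogarithmic factors, the ordering of a tridiagonal preconditioner can be chosen in hindsight at no cost in regret, time or memory. For band size $b$, nearly linear memory per band suffices to attain the optimal leading factor.

The results have several limitations: 1) the logarithmic factors in Theorem 3.2 are large, and we report no experiments; 2) the methods output iterates rather than an explicit preconditioner or ordering; 3) the domain is unconstrained and the gradients are bounded; 4) we do not prove logarithmic regret for exp-concave losses; 5) for $b\ge2$, we have neither a fast method nor an unconditional lower bound on time.

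## A Supplementary material

### A.1 Properties of factor width

*Proof of Lemma 3.1.* Write $X=\sum_ev_ev_e^\top$ with $s$-sparse $v_e$. Put $a_e=v_e^\top X^{-1}u$ and $u_e=a_ev_e$. Then $\sum_eu_e=u$, and

$$\sum_ea_e^2=\|u\|_{X^{-1}}^2,\qquad\sum_e\|v_e\|_{V_T}^2=\operatorname{Tr}(XV_T),\qquad\sum_e\|v_e\|_1^2\le s\operatorname{Tr}X.$$

Cauchy–Schwarz gives both bounds.

Now let $s=2$. Merging terms supported in the same pair increases neither sum, so we may use decompositions with one term per pair. Those with $\sum_e\|u_e\|_{V_T}\le B(u,X)$ form a nonempty closed set. Choose one that minimizes the coercive function $\sum_e\|u_e\|_1$.

Suppose two terms $x,y$ have opposite signs at a coordinate $i$, with $0<|x_i|\le|y_i|$. Let $\theta=|x_i|/|y_i|$, and replace $x,y$ by $x+\theta y$ and $(1-\theta)y$. The first vector vanishes at $i$, so it is still 2-sparse. The sum of $V_T$-seminorms does not increase, and the sum of $\ell_1$-norms drops by at least $2|x_i|$. After merging, this contradicts minimality. Hence no coordinate has cancellation, and $\sum_e\|u_e\|_1=\|u\|_1$. ∎

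### A.2 Properties of the sketch

**Lemma A.1.** *Fix $v\ne0$ and any sketch width $k$. Against any adversary, except with probability $O(\ln nT)\,e^{-\Omega(k)}$,*

$$\tfrac12\|v\|_{H_t}^2\le q_t(v)\le2\|v\|_{H_t}^2\qquad\text{for all }0\le t\le T.$$

*Proof.* Put $a_0=\|v\|_2$, $\xi_0=Z_0^\top v/a_0$ and $a_t=g_t^\top v$. Then $Z_t^\top v=\sum_{j\le t}a_j\xi_j$ and $\|v\|_{H_t}^2=\sum_{j\le t}a_j^2$. Each $a_j$ is determined before $\xi_j$ is drawn.

On an enlarged probability space, realize each $\xi_j$ as the endpoint of a fresh $k$-dimensional Brownian path on $[0,1]$. Multiply this path by $a_j$ and concatenate. The result is a continuous martingale whose coordinates have equal quadratic variations and zero cross variations. Such a martingale is a standard Brownian motion $\beta$ evaluated at the common quadratic variation (the Dambis–Dubins–Schwarz and Knight theorems [24, Ch. V, §1]). Therefore

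$$Z_t^\top v=\beta\big(\|v\|_{H_t}^2\big).$$

These times lie in $[a_0^2,(1+nT)a_0^2]$, which is covered by $O(\ln nT)$ deterministic intervals $[\tau,1.01\tau]$. On each, chi-square tail bounds and Lévy's maximal inequality give

$$\big|\,\|\beta(\tau)\|_2-\sqrt{k\tau}\,\big|\le0.05\sqrt{k\tau},\qquad\sup_{\tau\le\tau'\le1.01\tau}\|\beta(\tau')-\beta(\tau)\|_2\le0.2\sqrt{k\tau},$$

except with probability $O(e^{-\Omega(k)})$. Then $\|\beta(\tau')\|_2^2/(k\tau')\in[\frac12,2]$ throughout the interval. A union bound finishes the proof. ∎

**Lemma A.2.** *For $k=\lceil c_0\Lambda\rceil$, the following event $\mathcal E$ has probability at least $1-\delta$: for all $t$ and all 2-sparse $v$,*

$$\tfrac13\|v\|_{H_t}\le\|Z_t^\top v\|_\infty\le2\sqrt k\,\|v\|_{H_t}.$$

*Proof.* In each coordinate plane, take a net of the unit circle with mesh $0.1/\sqrt{1+2T}$. For large $c_0$, Lemma A.1 holds at all $O(n^2\sqrt T)$ net points with probability $1-\delta$.

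On such a plane $I\preceq H_t\preceq(1+2T)I$. So every unit vector $v$ has a net point $v'$ with $\|v-v'\|_{H_t}\le0.1\|v\|_{H_t}$. Let $M$ be the maximum of $\sqrt{q_t(v)}/\|v\|_{H_t}$ on the plane. The triangle inequality gives $M\le1.1\sqrt2+0.1M$, so $M\le2$. The minimum of the same ratio is at least $0.9/\sqrt2-0.2>\frac13$. Finally, $\sqrt{q_t(v)}\le\|Z_t^\top v\|_\infty\le\sqrt{kq_t(v)}$. ∎

### A.3 Regret bound analysis

#### A.3.1 Properties of the cells

**Lemma A.3.** *On every run, each instance has the following properties.*

*(a) Its cells have total size at most $6n$, and refining them takes $O(nhk)$ time per round.*

*(b) After refinement, the positions in each cell have $\ell_\infty$-diameter at most $4h^2r$.*

*(c) Suppose $\|z(p)-z(p')\|_\infty\le r$ in every round of the instance. Then its rounds split into at most $h+1$ consecutive segments. Throughout each segment, after refinement, $p$ and $p'$ lie in one cell that was created in the first round of that segment.*

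*Proof.* (a) Give $Q$ depth 0, and give each child depth one more than its parent. A child lies strictly on one side of a median, so it has at most half as many points as its parent had at the start of the call. Hence all depths are at most $h$.

A cut adds $N_l$ points at depth $d+1$ and removes $N_{l+1}\ge N_l/(1+1/h)$ points at depth $d$. So $\sum_C|C|(1+1/h)^{-\mathrm{depth}(C)}$ never increases. It starts at $2n$, and the total size is therefore at most $2en<6n$.

Apart from recursion, a call takes $O(k|C|)$ time. Medians are found by linear-time selection. The index $l$ is found by bucket counts, and $l\le|C|$ because $N_0>N_1>\dots>N_l$. Within a round, the total size of the cells processed grows by a factor of at most $1+1/h$ per level of recursion. There are at most $h+1$ levels, which gives the time bound.

(b) Until the stopping condition holds, $N_l$ falls by a factor greater than $1+1/h$ at each step. Since $N_0\le n$ and $(1+1/h)^{h^2}\ge2n$, the chosen $l$ is at most $h^2$. Every remaining point thus has $|z(p)_c-m_c|\le(h^2+1)r\le 2h^2r$ for all $c$.

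(c) Follow a cell containing both points, starting from $Q$. When a cut first deletes one of them, that point has $y>(l+1)r$, so the other has $y>lr$. Both therefore belong to the child just created, and we move to that child. Each move increases the depth. ∎

#### A.3.2 Properties of the bettors

Let $K_{\max}\ge1$ be the largest capital that any bettor ever reaches, and put $\ell=1+\ln K_{\max}$.

**Lemma A.4.** *On every run, $P_T\ge\epsilon_0\sqrt{K_{\max}}-\epsilon$.*

*Proof.* Since $\|x\|_1\le\frac12$, all capitals stay positive. For one bettor, let $A=\sqrt{K^*}+K/\sqrt{K^*}$. Initially $A=2$.

When the capital moves from $K$ to $K'$, the bettor contributes $\epsilon_0(K'-K)/\sqrt{K^*}$ to the profit. If $K'\le K^*$, this equals $\epsilon_0$ times the change in $A$. Otherwise the new value of $A$ is $2\sqrt{K'}\le\sqrt{K^*}+K'/\sqrt{K^*}$, so the contribution is at least $\epsilon_0$ times the change.

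The bettor's total contribution is thus at least $\epsilon_0(\sqrt{K^*}-2)$, with $K^*$ at its final value. By Lemma A.3(a), at most $m_0$ bettors ever play. Summing over them proves the claim. ∎

**Lemma A.5.** *On $\mathcal E$, let $C$ be a cell of an instance with scale $r$. Let $J$ be an interval of rounds that starts at the creation of $C$ and during which $p\in C$. Write $\bar p_t$ for the mean of $C$ in round $t$. Then*

$$\Big|\sum_{t\in J}g_t^\top(p-\bar p_t)\Big|\le2\rho\ell.$$

*Proof.* Let $C_t$ be the cell in round $t$, after refinement. By Lemmas A.2 and A.3(b), every $p'\in C_t$ satisfies $\|p-p'\|_{H_{t-1}}\le12h^2r$. For 2-sparse $v$ we have $(g_t^\top v)^2\le\|v\|_1^2\le2\|v\|^2_{H_{t-1}}$. Hence

$$\|p-p'\|_1\le12\sqrt2\,h^2r\le\rho,\qquad\|p-p'\|_{H_t}^2\le432h^4r^2. \tag{4}$$

By the first inequality, step 3 of Algorithm 1 never resets $x$.

For each point $p'$ present in the first round of $J$, let $\tau(p')$ be the last round of $J$ in which it belongs to the cell. List these points as $p_1,p_2,\dots$ in nonincreasing order of $\tau$. Cells only lose points, so $|C_t|\ge j$ whenever $t\le\tau(p_j)$. Jensen's inequality and (4) give

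$$\sum_{t\in J}\big(g_t^\top(p-\bar p_t)\big)^2\le\sum_{t\in J}\frac1{|C_t|}\sum_{p'\in C_t}\big(g_t^\top(p-p')\big)^2\le\sum_j\frac{\|p-p_j\|^2_{H_{\tau(p_j)}}}j\le432h^4r^2(1+\ln2n).$$

Since $h\ge2$, the last expression is at most $\rho^2$.

Now use $\ln(1-a)\ge-a-a^2$ for $|a|\le\frac12$. For one of the two signs $\sigma$, the capital at the end of $J$ satisfies

$$\ln K\ge\frac1{2\rho}\Big|\sum_{t\in J}g_t^\top(p-\bar p_t)\Big|-\frac14.$$

The claim follows from $K\le K_{\max}$. ∎

#### A.3.3 Upper bounding the drift

**Lemma A.6.** *On $\mathcal E$, for every dyadic interval $(t_0,t_1]$ and all $p,p'$ in its point set $Q$,*

$$\big|(S_{t_1}-S_{t_0})^\top(p-p')\big|\le\mu_0\ell\,\|p-p'\|_{H_{t_1}},\qquad\mu_0=576\sqrt k\,h^{7/2}.$$

*Proof.* Assume $p\ne p'$. Since $1\le\alpha_i\le\sqrt{T+1}$, the number $d=\|p-p'\|_{H_{t_1}}$ lies in $[(T+1)^{-1/2},2\sqrt{T+1}]$. So some instance on this interval has $2\sqrt k\,d\le r<4\sqrt k\,d$.

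By Lemma A.2 and the monotonicity of $H_t$, Lemma A.3(c) applies to $p,p'$ in this instance. On each segment, write $p-p'=(p-\bar p_t)-(p'-\bar p_t)$ and apply Lemma A.5 twice. The total is at most

$$4(h+1)\rho\ell\le144h^{7/2}r\ell\le\mu_0\ell d.\qquad∎$$

**Lemma A.7.** *On $\mathcal E$, every 2-sparse $v$ satisfies*

$$|S_T^\top v|\le\mu\ell\,\|v\|_{H_T},\qquad\mu=10(1+\log_2T)^2\mu_0=O(\Lambda^6).$$

*Proof.* Write $v=v_ie_i+v_je_j$ with $i\ne j$, and let $\omega=\|v\|_{H_T}$. Group the rounds $t$ by the value of $\lfloor\log_2(H_{t-1})_{jj}\rfloor$. This gives at most $1+\log_2T$ intervals. Split each into dyadic intervals, giving at most $2(1+\log_2T)^2$ pieces. Since $(H_t)_{jj}\le2(H_{t-1})_{jj}$, every piece $(t_0,t_1]$ satisfies

$$(H_{t_1})_{jj}\le4(H_{t_0})_{jj}. \tag{5}$$

Fix a piece. In its point set, take $p=\operatorname{sign}(v_i)e_i/\alpha_i$ and $p'=-\operatorname{sign}(v_j)e_j/\alpha_j$, with $\operatorname{sign}0=1$. Then

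$$v=a(p-p')+a'p',\qquad a=|v_i|\alpha_i,\quad a'=|v_i|\alpha_i-|v_j|\alpha_j.$$

The reverse triangle inequality in the $H_{t_0}$-norm gives $|a'|\le\omega$. By (5), $\|a'p'\|_{H_{t_1}}\le2\omega$, and so $\|a(p-p')\|_{H_{t_1}}\le3\omega$.

Applying Lemma A.6 to the pairs $(p,p')$ and $(p',-p')$ gives $|(S_{t_1}-S_{t_0})^\top v|\le5\mu_0\ell\omega$. Summing over the pieces proves the lemma. ∎

#### A.3.4 Proof of Theorem 3.2

There are $O(\Lambda^2)$ live instances. Each stores $O(n)$ numbers, because positions are read directly from the shared sketch. Each takes $O(nhk)=O(n\Lambda^2)$ time to refine. Every point is 1-sparse, so the mean of a cell, all the norms $\|p-\bar p_C\|_1$, and the cell's contribution to $w_t$ take $O(|C|)$ time in total. This proves the resource bounds.

Lemma A.4 and (1) give $R_T(0)\le\epsilon$ on every run.

Now assume $\mathcal E$, and put

$$\nu=\min\big\{B(u,X)+\|u\|_1,\ \sqrt{T+1}\,\|u\|_1\big\}.$$

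Apply Lemma A.7 to the decomposition of Lemma 3.1, using $\|u_e\|_{H_T}\le\|u_e\|_{V_T}+\|u_e\|_1$. Apply it also to the decomposition of $u$ into coordinates. Together these give $|S_T^\top u|\le\mu\ell\nu$. With $y=\sqrt{K_{\max}}\ge1$, Lemma A.4 and (1) yield

$$R_T(u)\le\epsilon-\epsilon_0y+\mu\nu(1+2\ln y)\le\epsilon+\mu\nu\Big(1+2\ln\big(1+2\mu\nu/\epsilon_0\big)\Big),$$

where the second step maximizes over $y\ge1$. Since $\nu\le\sqrt{T+1}\|u\|_1$ and $\ln m_0=O(\Lambda)$, the logarithm is at most $O(\Lambda)+\ln(1+\|u\|_1/\epsilon)$. ∎

*Proof of Corollary 3.4.* There are at most $2T$ dyadic intervals. On each, run an independent copy of CoverBet with parameters $T$, $\epsilon/(2T)$ and $\delta/(2T)$. In the analysis, pad its gradients with zeros. Play the sum of the live copies' predictions, and give $g_t$ to all of them.

The profits of the copies add. Split each $I_j$ into $O(\log T)$ dyadic intervals. Apply Theorem 3.2, in the linearized form (1), with comparator $u_j$ to the copies on these intervals and with comparator $0$ to all other copies. Summing the bounds proves the claim. ∎

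### A.4 Banded preconditioners

Let $s=b+1$. Let $\mathcal N_0$ be the set of $s$-sparse vectors with entries in $(sT)^{-1}\mathbb Z$ and $\ell_1$-norm at most $\frac12$. Let $\mathcal N$ be the list of all $4^{-j}v$ with $v\in\mathcal N_0$ and $0\le j\le\lceil\log_4T\rceil$. Then $|\mathcal N|=(nT)^{O(s)}$. Put

$$M=1+TD/\epsilon,\qquad L_0=\ln(6M|\mathcal N|T/\delta)=O(L).$$

Use the sketch (2) with width $k=\lceil c_2L_0\rceil$, for a large absolute constant $c_2\ge96$. Define

$$\phi_t(v)=\exp\big(-S_t^\top v-2q_t(v)\big),\qquad\Phi_t=\frac1{|\mathcal N|}\sum_{v\in\mathcal N}\phi_t(v)+\frac{T+1-t}T.$$

> **Algorithm 3.** Start with $K_0=1$. In round $t$:
>
> 1. By enumerating $\mathcal N$, compute $x_t=\dfrac1{|\mathcal N|\,\Phi_{t-1}}\displaystyle\sum_{v\in\mathcal N}\phi_{t-1}(v)\,v$.
> 2. Play $w_t=\epsilon K_{t-1}x_t$ and receive $g_t$.
> 3. Set $K_t=K_{t-1}(1-g_t^\top x_t)$, and update $S_t$ and $Z_t$.
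> 4. If $K_t\ge M$, play $0$ in all later rounds.

*Proof of Theorem 3.5.* Between rounds the algorithm stores only $S_t$, $Z_t$ and $K_t$, and the enumeration needs $O(s)$ counters. This gives the resource bounds.

Since $\|x_t\|_1\le\frac12$, the capital stays positive. The profit is $\epsilon$ times the change in capital, so $P_T\ge-\epsilon$. If the capital reaches $M$, then $P_T\ge TD$, and (1) gives $R_T(u)\le0$ for all $\|u\|_1\le D$. It remains to treat the runs on which it does not.

*Step 1: a supermartingale.* Let $\tau$ be the first time at which $K_t\ge M$ or $\Phi_t>6M/\delta$, with $\tau=\infty$ if there is none. Note that $\Phi_0\le3$. For $t<\tau$ and $v\in\mathcal N$,

$$-S_t^\top v\le2q_t(v)+L_0. \tag{6}$$

This implies

$$-S_t^\top v\le\tfrac12q_t(v)+4L_0. \tag{7}$$

Indeed, if $v/4\in\mathcal N$, apply (6) to $v/4$. Otherwise $v$ belongs to the last level of $\mathcal N$, and $|S_t^\top v|\le\frac12$.

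Fix a round $t\le\tau$ and condition on everything that precedes the draw of $\xi_t$. For $v\in\mathcal N$, write $a=g_t^\top v\in[-\frac12,\frac12]$, $q=q_{t-1}(v)$ and $\gamma=4a^2/k\le\frac13$. A Gaussian integral gives

$$\mathbb E\,\phi_t(v)=e^{-S_{t-1}^\top v-a}\,(1+\gamma)^{-k/2}\,e^{-2q/(1+\gamma)}.$$

There are two cases.

- If $q\le k/16$, then $(1+\gamma)^{-k/2}\le e^{-3a^2/2}$ and $2q\gamma\le a^2/2$. Hence $\mathbb E\,\phi_t(v)\le\phi_{t-1}(v)e^{-a-a^2}\le\phi_{t-1}(v)(1-a)$.
- If $q>k/16$, then (7) gives $\mathbb E\,\phi_t(v)\le\exp(4L_0+\frac12-q)\le e^{-L_0}\le1/T$.

In both cases $\mathbb E\,\phi_t(v)\le\phi_{t-1}(v)(1-a)+1/T$. Averaging over $v$ gives

$$\mathbb E\,\Phi_t\le\Phi_{t-1}(1-g_t^\top x_t).$$

So $\Phi_{t\wedge\tau}/K_{t\wedge\tau}$ is a nonnegative supermartingale. With probability at least $1-\delta/2$, its value at time $T$ is at most $6/\delta$. On this event, if the capital never reaches $M$, then $\tau>T$ and (6) holds at time $T$.

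*Step 2: all sparse directions.* By Lemma A.1 and a union bound, with probability at least $1-\delta/2$ we have $q_T(v)\le2\|v\|_{H_T}^2$ for all $v\in\mathcal N$.

Let $v$ be $s$-sparse with $\|v\|_1\le\frac12$. Rounding its entries toward zero gives $v'\in\mathcal N_0$ with $\|v-v'\|_1\le1/T$. Then $|S_T^\top(v-v')|\le1$ and $\|v-v'\|_{V_T}^2\le1/T$. By (6),

$$-S_T^\top v\le1+4\|v'\|_{V_T}^2+4\|v'\|_2^2+L_0\le8\|v\|_{V_T}^2+L_1,\qquad L_1=L_0+6.$$

For an arbitrary nonzero $s$-sparse $v$, apply this to $\eta v$ with $\eta=\min\{1/(2\|v\|_1),\ \sqrt{L_1/8}/\|v\|_{V_T}\}$. We obtain

$$-S_T^\top v\le2L_1/\eta\le6\sqrt{L_1}\,\|v\|_{V_T}+4L_1\|v\|_1.$$

Sum this over the decomposition of Lemma 3.1, and use (1) with $P_T\ge-\epsilon$. ∎

### A.5 Lower bounds

For linear losses, (1) is an equality. Padding with zero gradients shows that an $(s,\lambda,\lambda')$-learner has profit at least $-1$ at all times. If the gradients are conditionally centered, one plus the profit is therefore a nonnegative martingale, and

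$$\Pr(P_T\ge9)\le0.1. \tag{8}$$

*Proof of Theorem 3.6(a).* Draw the $g_t$ independently and uniformly from $\{\pm1\}^n$. Since $\mathbb E\|V_T-TI\|_F^2\le n^2T$, we have $V_T\preceq2TI$ with probability at least $1-1/n$.

The coordinates of $S_T$ are independent. By the Berry–Esseen theorem, for large $n$ each exceeds $\frac12\sqrt{T\ln n}$ with probability at least $n^{-1/4}$. So with probability $1-o(1)$, at least $\sqrt n\ge s$ of them do. Let $u$ equal $-s^{-1/2}$ on $s$ such coordinates and zero elsewhere.

With positive probability, these events hold together with (3) and $P_T<9$. Then

$$\tfrac12\sqrt{sT\ln n}-9\le R_T(u)\le1+\lambda\sqrt{2T}+\sqrt T.$$

For large $n$ this forces $\lambda\ge\frac14\sqrt{s\ln n}$. ∎

*Proof of Theorem 3.6(b).* Let $x_1,\dots,x_m$ be the samples and $\bar x$ their mean. Draw $\zeta\sim N(0,I_n)$ and set

$$y_j=x_j-\bar x+\zeta/\sqrt m.$$

Put $\Gamma=\sqrt{2\ln(200nm)}$. If an entry of some $y_j$ exceeds $\Gamma$ in absolute value, answer "null". Each entry is a centered Gaussian of variance at most 1, so this has probability at most $0.01$ under either hypothesis.

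Otherwise, let $J$ be the least odd integer with $\sqrt J\ge3\Gamma\lambda'$. For each $j$, draw fresh signs $\sigma_1,\dots,\sigma_J$ uniformly, conditioned on a positive sum. Feed the learner the gradients $\sigma_1y_j/\Gamma,\dots,\sigma_Jy_j/\Gamma$. This uses $mJ\le T$ rounds, and the remaining gradients are zero. Answer "planted" if $P_T\ge9$, and "null" otherwise.

*Null case.* The vector $\bar x$ is independent of the centered samples and has the law of $\zeta/\sqrt m$. So the $y_j$ are independent standard Gaussians. They remain independent and symmetric after conditioning on the bound $\Gamma$. Negating both $y_j$ and its signs leaves its block of gradients unchanged. The gradients therefore have the same law as with unconditioned signs, and (8) applies.

*Planted case.* Put $a_j=v^\top y_j$ and $\chi=v^\top\zeta\sim N(0,1)$. Then

$$\sum_ja_j=\sqrt m\,\chi,\qquad\mathbb E\sum_ja_j^2=\theta(m-1)+1\le2.$$

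Let $\kappa_j$ be the sum of the signs in block $j$, divided by $\sqrt J$. The $\kappa_j$ are independent of each other and of the $a_j$. They have second moment 1 and fourth moment at most 3, so Hölder's inequality shows that their mean $\bar\kappa$ is at least $1/\sqrt3$. Also,

$$\sum_j\kappa_ja_j=\bar\kappa\sqrt m\,\chi+E,\qquad E=\sum_j(\kappa_j-\bar\kappa)a_j,\qquad\mathbb E\,E^2\le2.$$

With probability at least $0.88$, we have $|\chi|\ge0.1$, $|E|\le10$ and $\sum_ja_j^2\le100$. Take $u=-\operatorname{sign}(\chi)\,v$. If the bound $\Gamma$ and (3) also hold, then

$$P_T=-S_T^\top u-R_T(u)\ge\frac{\sqrt J}\Gamma\big(0.05\sqrt m-10-10\lambda\big)-1-\lambda'\ge15\lambda'-1-\lambda'\ge9.$$

The test therefore answers "planted" with probability at least $0.86$. ∎
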